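# CausalBV: Multi-Draft Block Verification Without Independent Drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding accepts more tokens per target call when it verifies several drafts as blocks. The exactness of such verifiers usually rests on the joint law of the drafts, most often on their independence. We determine how much of this assumption is needed. We propose CausalBV, a block verifier that is exactly lossless whenever the drafts are generated position by position, however their random choices are coupled. We then find, to first order, the largest expected acceptance length that any verifier with this guarantee can reach on $K$ i.i.d. drafts. For ergodic model pairs it is
$$\Big(\frac{1}{\bar R D}+\frac{1-1/\bar R}{C}+o(1)\Big)\ln K,$$
where $D$ is the divergence rate, $C$ is the cross-entropy rate, and $\bar R$ is the average over contexts of the largest next-token likelihood ratio. CausalBV attains this value. The unrestricted optimum $(\ln K)/D$ requires only $\Theta(\sqrt{\bar R})$-wise independence at each position, regardless of $K$. Without the position-by-position structure, it requires $K^{1/2-o(1)}$-wise independence, and this exponent is sharp.

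## 1. Introduction

A large language model produces one token per forward pass. Speculative decoding (SD) lets a cheap draft model guess several tokens, which the target model checks in one pass without changing the output distribution (Leviathan et al., 2023; Chen et al., 2023).

Two ideas lengthen the accepted prefix. **Multi-draft** methods such as SpecTr offer the verifier several candidates (Sun et al., 2023). **Block verification** decides on a whole draft at once (Sun et al., 2025). **SpecTr-GBV** (Lin et al., 2026) combines the two and asks for the best acceptance length that a physically realizable scheme can reach. It models realizability by requiring the drafts to be independent, both marginally and given the output.

Parallel drafting has a more basic physical property: all drafts receive their $i$-th tokens before any receives its next one. We call this *causality*. Independence is an additional property. It fails when drafts share random numbers, are stratified, or branch from a common trunk. This suggests a different question: **how much of the gain of multi-draft block verification comes from independence, and how much from causality alone?**

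We show that causality alone preserves almost all of the gain when every next-token likelihood ratio is close to one. Single-draft block verification multiplies a weight by successive likelihood ratios and caps it at one. Our method, **CausalBV**, divides this cap among the drafts *before* each position is revealed. Each new weight then involves only one new token, so the coupling between new tokens cannot bias the output. Over many positions, the cap still moves to the best draft.

We make three contributions.

- We give a multi-draft block verifier that is lossless under every causal coupling. Its basic form takes $O(|\Omega|)$ time per draft token for a vocabulary $\Omega$, and has an acceptance guarantee for all models and all $K$.
- We determine the first-order optimum among all verifiers with this robustness. The upper bound allows full knowledge of the target, unlimited computation and distribution modification.
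- We determine how much independence restores the unrestricted optimum, with and without causality. Both thresholds are square roots and come from Chebyshev polynomials.

The table summarizes the results. Speed is always measured on i.i.d. drafts, so the rows differ only in the correctness guarantee.

| The verifier must be lossless whenever | Optimal coefficient of $\ln K$ |
|---|---|
| the drafts are i.i.d. | $1/D$ |
| the drafts are causal | $1/(\bar RD)+(1-1/\bar R)/C$ |
| they are causal and $t$-wise independent at each position | $1/D$ if $t\ge\frac\pi2\sqrt{\bar R}$; less if $t<\sqrt{\bar R}-1$ |
| any $\lceil K^\beta\rceil$ whole drafts are independent | $\max\{1/C,\ \min\{1,2\beta\}/D\}$ |

## 2. Related Work

Optimal multi-draft verification of one position is studied by Sun et al. (2023), Khisti et al. (2025) and Hu et al. (2025). Sequence-level verifiers are given by Weng et al. (2025), Lin et al. (2026) and Thomas et al. (2026), the last of whom also characterize the i.i.d. problem by a linear program. Pan (2026) obtains a first-order ceiling of log-budget over divergence for lossless verifiers. These works do not ask for exactness under an unknown joint law of the drafts. Naive sampling (Miao et al., 2024) is exact for any drafts but accepts only by coincidence. Drafter-invariant methods (Daliri et al., 2025; Rowan et al., 2025) obtain their speed by sharing random numbers with the drafter. Our verifier's coins are independent of the drafts.

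Several of our tools are borrowed. The backward scan extends that of Sun et al. (2025). Averaging likelihood ratios is the standard way to combine evidence under unknown dependence (Vovk and Wang, 2021), and our truncation of importance weights follows Chatterjee and Diaconis (2018). The upper bounds use the polynomial method (Nisan and Szegedy, 1994). The polynomial in our algorithm is that of amplitude amplification (Brassard et al., 2002), which also gives the square root in quantum rejection sampling (Ozols et al., 2013). Zhandry (2012) connects quantum queries with limited independence. All algorithms here are classical.

## 3. Preliminaries

### 3.1 Speculative Decoding

Fix a prompt and a finite vocabulary $\Omega$. Let $p(\cdot\mid x)$ and $q(\cdot\mid x)$ be the next-token laws of the draft and target models, and let $p(x)$ and $q(x)$ be the probabilities of a word $x$. We write $x^i$ for its first $i$ tokens and $x^{(i)}$ for its $i$-th token. Put
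$$\rho(z\mid x)=\frac{q(z\mid x)}{p(z\mid x)},\qquad Z(x)=\frac{q(x)}{p(x)},\qquad R(x)=\max_z\rho(z\mid x).$$
An iteration has $K$ drafts $X_1,\dots,X_K\in\Omega^L$. One target call returns $q(\cdot\mid X_k^i)$ for all $k$ and $0\le i\le L$. The first $i$ tokens of all drafts generate the $\sigma$-field $\mathcal F_i$.

### 3.2 Block Verification

For one draft, Sun et al. (2025) set $w(0)=1$ and
$$w(i+1)=\min\{1,\ w(i)\,\rho(X^{(i+1)}\mid X^i)\}.$$
Their verifier accepts at least $i$ tokens with probability $w(i)$ given $X^i$, and appends one token from a residual distribution. Their greedy variant removes the cap and compensates by modifying the target distribution in later iterations.

### 3.3 SpecTr-GBV

Lin et al. (2026) treat verification as a coupling of the drafts with a target sequence $Y$, and maximize the expectation of the *acceptance length*
$$\tau=\max\{i\le L:\ X_k^i=Y^i\text{ for some }k\}.$$
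We keep this objective but replace their constraint, which degenerates in the symmetric case. If independent drafts are also i.i.d. given $Y$, then
$$\operatorname{Var}P(X_1=x\mid Y)=P(X_1=X_2=x)-p(x)^2=0,$$
so each draft is independent of $Y$. We use none of that paper's theorems.

## 4. Methodology

### 4.1 Maximum Acceptance Length with Dependent Draft Sequences

**Definition 4.1 (Causal drafts).** A joint law of the drafts belongs to $\mathcal C_t$ if the following holds for each $i<L$. Given $\mathcal F_i$, the token $X_k^{(i+1)}$ has law $p(\cdot\mid X_k^i)$ for every $k$, and any $t$ of these $K$ tokens are independent.

The class $\mathcal C_1$ assumes no independence. It contains identical drafts, drafts that share a fresh Gumbel vector at each position, antithetic drafts, and trees whose branching points are chosen from the past. The i.i.d. law belongs to every $\mathcal C_t$.

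**Definition 4.2 (Robust verifier).** A *verifier* is any Markov kernel from the drafts to $Y\in\Omega^{L+1}$, and may depend on all of $p$ and $q$. It is *$t$-robust* if $Y\sim q$ under every law in $\mathcal C_t$. We define
$$\mathrm{OPT}_t=\sup\{\mathbb E[\tau]\text{ on i.i.d. drafts}:\ \text{the verifier is }t\text{-robust}\}.$$

A scheme with distribution modification fits this definition by completing its output from the modified target.

### 4.2 CausalBV

CausalBV gives draft $k$ an $\mathcal F_i$-measurable weight $w_k(i)\ge0$ at each depth $i=b,\dots,L$, where $b$ is a starting depth. Set $w_k(L+1)=0$ and $W_i=\sum_kw_k(i)$. Define
$$a_{k,i}(z)=\mathbb E\big[w_k(i+1)\mathbf 1\{X_k^{(i+1)}=z\}\mid\mathcal F_i\big],\qquad r_{k,i}(z)=w_k(i)\,q(z\mid X_k^i)-a_{k,i}(z),$$
with $a_{k,L}=0$, and let $r_i=\sum_{k,z}r_{k,i}(z)$. The weights are *$t$-admissible* if:

- **(W1)** $W_i\le1$ always;
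- **(W2)** $\sum_{k:X_k^b=x}w_k(b)=q(x)$ for every $x\in\Omega^b$;
- **(W3)** $a_{k,i}$ is the same function of the history under every law in $\mathcal C_t$, and $r_{k,i}\ge0$.

**Algorithm 1 (CausalBV).**

1. Compute the weights and the residuals $r_{k,i}$.
2. For $i=L,L-1,\dots,b$, choose the pair $(k,z)$ with probability $r_{k,i}(z)/(1-W_i+r_i)$, and no pair with the remaining probability. At the first choice, set $y=(X_k^i,z)$ and leave the loop.
3. While $y$ is a prefix of some draft, append a token drawn from $q(\cdot\mid y)$.
4. Return $y$.

We obtain $Y$ by completing $y$ from $q$ itself. The returned block has $\tau+1$ tokens, and no distribution modification is needed. We use two weight rules. In both, $\rho_k$ abbreviates $\rho(X_k^{(i+1)}\mid X_k^i)$.

**The cap rule.** Take $b=0$, $w_k(0)=1/K$, and
$$c_k=\frac{Z(X_k^i)}{\sum_lZ(X_l^i)},\qquad w_k(i+1)=\min\{c_k,\ w_k(i)\rho_k\},\tag{1}$$
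with $0/0=0$. For $i<L$ the residual is
$$r_{k,i}(z)=\big(w_k(i)\,q(z\mid X_k^i)-c_k\,p(z\mid X_k^i)\big)_+ .$$
This rule has no parameters, and for $K=1$ it gives the weights of block verification.

**The Chebyshev rule.** Let $f_t$ be the polynomial of degree $t$ with $f_t(\sin^2\theta)=\sin^2(t\theta)$. Given parameters $b$, $\eta>0$ and $B\ge1$, put
$$\psi(a)=f_t(a/B)/a.\tag{2}$$
This is a polynomial of degree $t-1$. On $[0,B]$ it satisfies $\psi(a)\ge0$ and $a\psi(a)\le1$.

**Algorithm 2 (Chebyshev weights).** The weights are $w_k(i)=\Gamma_i\,v_k(i)$.

1. Let $m(x)$ count the drafts that begin with $x$. Set $\Gamma_b=1$ and $v_k(b)=q(X_k^b)/m(X_k^b)$. If $\sum_kv_k(b)<1$, set all weights to zero and go to Step 3 of Algorithm 1 with $y$ empty.
2. For $i=b,\dots,L-1$, set $u_k=v_k(i)\mathbf 1\{v_k(i)\le\eta\}$ and
$$v_k(i+1)=u_k\rho_k,\qquad A_{i+1}=\sum_kv_k(i+1),\qquad B_i=\sum_ku_kR(X_k^i).$$
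If $B_i>B$, set $\Gamma_{i+1}=0$. Otherwise set
$$\mu_i=\max_{k,z}\mathbb E\big[\psi(A_{i+1})\mid\mathcal F_i,\ X_k^{(i+1)}=z\big],$$
$$\lambda_{i+1}=\min\{1,\Gamma_i/\mu_i\},\qquad \Gamma_{i+1}=\lambda_{i+1}\psi(A_{i+1}).$$

The maximum is over tokens with positive draft probability, and $\lambda_{i+1}=1$ if $\mu_i=0$. The expectation is evaluated as if the new tokens were independent. It needs only the first $t-1$ moments of each $\rho_k$, so it uses only probabilities returned by the target call.

**Theorem 4.3 (Distribution Preservation).** *For all $p,q,K,L$, CausalBV with the cap rule is $1$-robust. With the Chebyshev rule and any parameters, it is $t$-robust. In both cases $P(\tau\ge i)\ge\mathbb E[W_i]$ for $b\le i\le L$.*

The proof is in Appendix A.

## 5. Theoretical Analysis

**Definition 5.1 (Regular pair).** The pair $(p,q)$ is *regular* if $p(z\mid x)\ge p_{\min}>0$ for all $x,z$, and there are constants $0<D<C$ and $\bar R$ with the following properties. For an infinite sequence $Y\sim q$, almost surely,
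$$\frac{\ln Z(Y^n)}n\to D,\qquad-\frac{\ln p(Y^n)}n\to C,\qquad\frac1n\sum_{i<n}R(Y^i)\to\bar R .$$
In addition, $\mathbb E R(Y^n)\to\bar R$.

Any two full-support models with a finite context window and positive divergence rate form a regular pair, by the ergodic theorem for finite Markov chains.

In asymptotic statements the pair is fixed and regular, $K\to\infty$, and $(\ln K)/D\le L=O(\ln K)$. Define
$$V(\gamma)=\frac\gamma D+\frac{1-\gamma}C,\qquad g_t(R)=\sin^2\Big(\min\Big\{t\arcsin\frac1{\sqrt R},\ \frac\pi2\Big\}\Big).$$
The function $V$ is strictly increasing, and $g_1(R)=1/R$.

**Lemma 5.2 (Upper Bound on Expected Acceptance Length).** *Let $\kappa_1=1$ and $\kappa_t=(t+1)^2$ for $t\ge2$. For fixed $t$,*
$$\limsup_{K\to\infty}\frac{\mathrm{OPT}_t}{\ln K}\le V\big(\min\{1,\kappa_t/\bar R\}\big).$$
*If each $q(\cdot\mid x)$ is $p(\cdot\mid x)$ conditioned on a set of mass $1/\bar R$, the limit superior is also at most $V(g_{t+1}(\bar R))$.*

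**Theorem 5.3 (CausalBV Acceptance Length).** *For fixed $t$ and suitable parameters, CausalBV with the Chebyshev rule satisfies*
$$\mathbb E[\tau]\ge\big(V(g_t(\bar R))-o(1)\big)\ln K$$
*on i.i.d. drafts. In particular, it attains the optimum for $t=1$:*
$$\mathrm{OPT}_1=\Big(\frac1{\bar RD}+\frac{1-1/\bar R}{C}+o(1)\Big)\ln K .$$

**Remark 5.4.** These bounds have three consequences.

- **Interpretation.** The first $(\ln K)/C$ output tokens appear among the drafts by coincidence. No verifier gets substantially past depth $(\ln K)/D$. A $1$-robust verifier can cross the gap between these depths with probability $1/\bar R$, and cannot do better on average.
- **Threshold.** The unrestricted coefficient $1/D$ is attained when $t\ge\frac\pi2\sqrt{\bar R}$, and is unattainable when $t<\sqrt{\bar R}-1$. Neither bound depends on $K$ or $L$. Pairwise independence suffices whenever $\bar R\le2$.
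- **Sharpness.** For the conditioned targets of Lemma 5.2, the least $t$ that attains $1/D$ is within one of $\pi/(2\arcsin\bar R^{-1/2})$. The constant $\pi/2$ therefore cannot be improved.

The cap rule has a guarantee that needs neither regularity nor a limit.

**Theorem 5.5 (Finite Number of Drafts).** *For $x\in\Omega^i$ with $q(x)>0$, let*
$$M(x)=\max\Big\{1,\ \max_{j\le i}\rho(x^{(j)}\mid x^{j-1}),\ \max_{j\le i}\frac{Z(x^j)}K\Big\},$$
*with $M(x)=\infty$ if $p(x)=0$. For all $p,q,K,L$ and every law in $\mathcal C_2$, the cap rule satisfies*
$$\mathbb E[\tau]\ge(1-\ln2)\sum_{i=1}^L\ \sum_{x\in\Omega^i:\,q(x)>0}\frac{q(x)}{M(x)}.$$

Thus the accumulated likelihood ratio is divided by the full factor $K$. Only single-token ratios receive no discount.

Our last result shows that causality is essential. Let $\mathcal N_t$ consist of all joint laws under which any $t$ whole drafts are independent with law $p$. Define $\mathrm{OPT}^{\rm nc}_t$ as in Definition 4.2, with $\mathcal N_t$ in place of $\mathcal C_t$.

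**Theorem 5.6 (Drafts Without Causality).** *For $\beta\in[0,1]$ and $t=\lceil K^\beta\rceil$,*
$$\mathrm{OPT}^{\rm nc}_t=\Big(\max\Big\{\frac1C,\ \frac{\min\{1,2\beta\}}D\Big\}+o(1)\Big)\ln K .$$

For example, let $p$ be uniform on 1000 tokens in every context. Let $q/p$ equal $1.2$ on half of the tokens and $0.8$ on the rest. The optimal coefficient of $\ln K$ is about $49.7$ if independence may be assumed, and $41.4$ if only causality may be assumed. It falls to $0.14$ if only the law of each separate draft is known.

Appendices B to E prove the results of this section.

## 6. Conclusions

Multi-draft block verification can be exactly lossless without independent drafts. Causality suffices, and its first-order cost is determined by the average maximal likelihood ratio $\bar R$. Independence of order $\sqrt{\bar R}$ removes that cost.

For $t\ge2$ below this threshold, we bound the optimal coefficient from both sides but do not determine it. The results are theoretical, and we report no experiments. For real models, rare tokens can make $\bar R$ large. Theorem 5.5, which involves only the ratios along the output, is then the more informative bound at moderate $K$.

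## A. Proof of Theorem 4.3

**Admissible weights give an exact verifier.** Fix $t$-admissible weights and a law in $\mathcal C_t$. By (W3), the residuals computed by the algorithm are those of this law. Summing their definition gives
$$r_i=W_i-\mathbb E[W_{i+1}\mid\mathcal F_i].$$

We claim that, given $\mathcal F_i$, the scan makes no choice at depths $L,\dots,i$ with probability $1-W_i$. We argue by backward induction. By the claim for $i+1$, or directly when $i=L$, the scan reaches depth $i$ with conditional probability
$$1-\mathbb E[W_{i+1}\mid\mathcal F_i]=1-W_i+r_i .$$
The choice at depth $i$ uses fresh coins and $\mathcal F_i$-measurable probabilities. Hence
$$P\big(\text{the scan chooses }(k,z)\text{ at depth }i\mid\mathcal F_i\big)=r_{k,i}(z).\tag{3}$$
If the denominator in Algorithm 1 vanishes, the depth is almost surely not reached and both sides of (3) are zero. Subtracting $r_i$ proves the claim.

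By (W2), $W_b=1$, so a choice is always made. The claim also gives $P(\tau\ge i)\ge\mathbb EW_i$.

Now fix $x\in\Omega^{L+1}$ and set
$$N_i=\sum_kw_k(i)\mathbf 1\{X_k^i=x^i\}\prod_{j=i+1}^{L+1}q(x^{(j)}\mid x^{j-1}),\qquad N_{L+1}=0 .$$
After the choice, all further tokens of $Y$ are drawn from $q$, whether in Step 3 or in the completion. By (3), the conditional probability of choosing at depth $i$ and obtaining $Y=x$ is $N_i-\mathbb E[N_{i+1}\mid\mathcal F_i]$. The sum over $i$ telescopes, and (W2) gives
$$P(Y=x\mid\mathcal F_b)=N_b=q(x).$$

**The cap rule.** Condition (W1) holds because $\sum_kc_k\le1$, and (W2) is immediate. Given $\mathcal F_i$, the weight $w_k(i+1)$ depends only on the new token of draft $k$. Under every law in $\mathcal C_1$ we therefore have
$$a_{k,i}(z)=\min\{c_k\,p(z\mid X_k^i),\ w_k(i)\,q(z\mid X_k^i)\},$$
which proves (W3).

**The Chebyshev rule.** The exceptional event in Step 1 of Algorithm 2 lies in $\mathcal F_b$, and on it $Y$ is drawn directly from $q$. Off this event, (W2) holds.

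If $B_i>B$, all new weights vanish and there is nothing to check. Otherwise $A_{i+1}\le B_i\le B$, so the new weights are nonnegative and
$$W_{i+1}=\lambda_{i+1}A_{i+1}\psi(A_{i+1})\le1 .$$
Since $\psi$ has degree $t-1$, the variable $w_k(i+1)\mathbf 1\{X_k^{(i+1)}=z\}$ is a sum of terms that each involve at most $t$ new tokens. Its conditional mean is thus the same throughout $\mathcal C_t$. Finally,
$$a_{k,i}(z)\le\lambda_{i+1}\mu_i\,u_k\,q(z\mid X_k^i)\le\Gamma_iv_k(i)\,q(z\mid X_k^i).$$
This proves (W1) and (W3). ∎

## B. Proof of Lemma 5.2

We use two classical inequalities (Borwein and Erdélyi, 1995, Section 5.1).

- **Markov.** A polynomial $G$ of degree at most $d$ that maps $[0,1]$ into $[0,1]$ satisfies $|G'(0)|\le d^2$.
- **Bernstein–Szegő.** A real trigonometric polynomial $T$ of degree at most $d$ with $|T|\le1$ satisfies $T'^2\le d^2(1-T^2)$.

Fix a $t$-robust verifier. Probabilities refer to i.i.d. drafts unless stated otherwise. A function of $K$ variables has *degree at most $t$* if it is a sum of functions of at most $t$ variables each.

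**Lemma B.1.** *Fix a history $h$ of the first $i-1$ positions and a set $E$ of outputs. As a function of the tokens $\mathbf z=(z_1,\dots,z_K)$ at position $i$,*
$$F(\mathbf z)=P(Y\in E\mid h,\mathbf z)$$
*has degree at most $t$.*

*Proof.* Let $\nu$ be the product law of $\mathbf z$ given $h$. Let $F^\perp$ be the component of $F$ orthogonal in $L^2(\nu)$ to all functions of degree at most $t$. For small $\delta>0$, the measure $(1+\delta F^\perp)\nu$ is a probability law with the same $t$-wise marginals as $\nu$.

Use this law after the history $h$, and independent sampling everywhere else. The resulting joint law lies in $\mathcal C_t$. It changes $P(Y\in E)$ by $\delta P(h)\|F^\perp\|^2$, so robustness forces $F^\perp=0$. ∎

For a word that begins some draft, call the draft of smallest index that begins with it its *leader*. If $Y^{i-1}$ has a leader, call position $i$ *kept* when that leader's $i$-th token equals $Y^{(i)}$, and *broken* otherwise. Choose a maximizer $z^*(x)$ of $\rho(\cdot\mid x)$ for each $x$, and put
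$$\ell_i=\frac{\mathbf 1\{Y^{(i)}=z^*(Y^{i-1})\}}{p(Y^{(i)}\mid Y^{i-1})}\in[0,1/p_{\min}].$$

**Lemma B.2.** *We have $\mathbb E[\ell_i\mathbf 1\{i\text{ kept}\}]\le(t+1)^2$. If $t=1$, then*
$$\mathbb E[\ell_i\mathbf 1\{i\text{ kept}\}]\le1+P(i\text{ broken})/p_{\min}.$$

*Proof.* Condition on $h$, and let $k$ range over the leaders of words of length $i-1$. Put $z_k^*=z^*(X_k^{i-1})$ and
$$F_k(\mathbf z)=P\big(Y^i=(X_k^{i-1},z_k^*)\mid h,\mathbf z\big).$$
These functions are nonnegative and have degree at most $t$. They describe disjoint events, so $\sum_kF_k\le1$. The conditional expectation to be bounded equals
$$\Sigma=\sum_k\mathbb E[F_k\mid z_k=z_k^*].$$

Mark each leader independently with probability $s$. Give each marked leader the token $z_k^*$, and draw all other tokens from $p$. Let
$$G(s)=\mathbb E\sum_{k\text{ marked}}F_k=s\sum_k\mathbb E[F_k\mid k\text{ marked}].$$
Then $G$ maps $[0,1]$ into $[0,1]$, has degree at most $t+1$, and satisfies $G'(0)=\Sigma$. Markov's inequality gives the first claim.

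For $t=1$, write $F_k=\sum_{l=1}^KF_{kl}(z_l)$. The minima of the summands add up to $\min F_k\ge0$. After shifting constants we may therefore assume that every $F_{kl}\ge0$. With $e_k=\sum_{l\ne k}\mathbb EF_{kl}$, we have
$$\Sigma=\sum_kF_{kk}(z_k^*)+\sum_ke_k .$$
Evaluating $\sum_kF_k$ at a point where every leader has its token $z_k^*$ shows that the first sum is at most one. For the second,
$$P(i\text{ broken}\mid h)\ge\sum_k\mathbb E\big[F_k\mathbf 1\{z_k\ne z_k^*\}\big]\ge p_{\min}\sum_ke_k .$$
Averaging over $h$ completes the proof. ∎

We now prove Lemma 5.2. All error terms below are uniform over verifiers. Fix a small $\varepsilon>0$ and let
$$n_1=\Big\lceil\frac{(1+\varepsilon)\ln K}C\Big\rceil,\qquad n_2=\min\Big\{L,\Big\lceil\frac{(1+\varepsilon)\ln K}D\Big\rceil\Big\},\qquad J=(\min\{\tau,n_2\}-n_1)_+ .$$
For small $\varepsilon$ and large $K$ we have $n_1<n_2$.

**Depths beyond $n_2$.** For every $i$, a union bound gives
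$$P(\tau\ge i)\le\sum_{x\in\Omega^i}\min\{q(x),Kp(x)\}=\mathbb E\min\{1,K/Z(Y^i)\}.\tag{4}$$
By regularity, $P(\tau>n_2)\to0$. Since $L=O(\ln K)$,
$$\mathbb E\tau\le n_1+\mathbb EJ+o(\ln K).\tag{5}$$

**Few positions are broken.** With probability tending to one, $p(Y^{n_1})\le K^{-1-\varepsilon/2}$. Let $m=\lceil2/\varepsilon\rceil+2$. The probability that some word of length $n_1$ with such a small draft probability begins at least $m$ drafts is at most
$$\sum_{x:\ p(x)\le K^{-1-\varepsilon/2}}(Kp(x))^m\le K^{1-(m-1)\varepsilon/2}\to0 .$$
So with probability tending to one, fewer than $m$ drafts agree with $Y^{n_1}$. Each broken position removes at least one of them. Therefore
$$\sum_{n_1<i\le n_2}P(i\text{ broken})\le m+o(L)=o(\ln K).\tag{6}$$

**Counting the kept positions.** Since $Y\sim q$, we have $\mathbb E[\ell_i\mid Y^{i-1}]=R(Y^{i-1})$. The strong law for bounded martingale differences and regularity give $n^{-1}\sum_{i\le n}\ell_i\to\bar R$ almost surely under $q$. By bounded convergence,
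$$\mathbb E\max_{n\le L}\Big|\sum_{i\le n}\ell_i-\bar Rn\Big|=o(\ln K).$$
Every position $i\le\tau$ is kept or broken. Using (6) and Lemma B.2,
$$\bar R\,\mathbb EJ\le\sum_{n_1<i\le n_2}\mathbb E[\ell_i\mathbf 1\{\tau\ge i\}]+o(\ln K)\le\kappa_t(n_2-n_1)+o(\ln K).$$
Also $J\le n_2-n_1$. Substituting into (5) and letting $\varepsilon\to0$ proves the first claim.

**Conditioned targets.** Suppose that $q(\cdot\mid x)$ is $p(\cdot\mid x)$ conditioned on a set $S(x)$ of mass $1/\bar R$. Fix a history $h$. Independently for each leader, draw its token from $p$ conditioned on its set with probability $s$, and from $p$ conditioned on the complement otherwise. Draw all other tokens from $p$. Let $G(s)$ be the resulting probability that position $i$ is kept.

As a function of $\mathbf z$, the probability of being kept is a sum of functions from Lemma B.1, each multiplied by an indicator of one token. Hence $G$ has degree at most $t+1$. Moreover $G(0)=0$, because every draft configuration has positive probability and $Y$ never leaves the support of $q$.

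Apply the Bernstein–Szegő inequality to $T(\theta)=1-2G(\sin^2\theta)$. It shows that $\arccos T$ is $2(t+1)$-Lipschitz. Since $T(0)=1$, we obtain
$$P(i\text{ kept}\mid h)=G(1/\bar R)\le g_{t+1}(\bar R).$$
By (6), $\mathbb EJ\le g_{t+1}(\bar R)(n_2-n_1)+o(\ln K)$. Now (5) gives the second claim. ∎

## C. Proof of Theorem 5.3

Fix $\varepsilon\in(0,1)$ and put
$$n_0=\lfloor(1-\varepsilon)(\ln K)/C\rfloor,\qquad n=\lfloor(1-\varepsilon)(\ln K)/D\rfloor .$$

**Coincidences.** At most $K$ words $x\in\Omega^{n_0}$ satisfy $p(x)\ge K^{-1+\varepsilon/2}$. Each is missed by all drafts with probability at most $\exp(-K^{\varepsilon/2})$. By regularity, $Y^{n_0}$ is such a word with probability tending to one. Every lossless verifier therefore satisfies
$$P(\tau\ge n_0)\to1.\tag{7}$$

**Parameters.** Choose $b$ so that $\mathbb E_qR(Y^i)\le\bar R+\varepsilon/2$ for all $i\ge b$. Set
$$\eta=K^{-\varepsilon/2},\qquad B=\max\{\bar R+\varepsilon,\ \sin^{-2}(\pi/2t)\}.$$
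Then $\psi(1)=g_t(\bar R+\varepsilon)\in(0,1]$. Implied constants below may depend on $t$, $\varepsilon$ and the pair, but not on $K$.

**Concentration.** With probability tending to one, $m(x)\ge Kp(x)/2$ for all $x\in\Omega^b$. Condition on such a value of $\mathcal F_b$. Then $A_b:=\sum_kv_k(b)=1$.

Until it is truncated, the value $v_k(i)$ of a draft with prefix $x\in\Omega^i$ equals
$$\bar v(x)=\frac{Z(x)\,p(x^b)}{m(x^b)}\le\frac{2Z(x)}K .$$
The expected number of drafts with this prefix is $m(x^b)p(x)/p(x^b)$, and its product with $\bar v(x)$ is $q(x)$. Hence, for $b\le i\le n$,
$$1-\zeta\le\mathbb EA_i\le1,\qquad\mathbb EB_i\le\bar R+\varepsilon/2,$$
where
$$\zeta=P_q\Big(\max_{j\le n}Z(Y^j)>K\eta/2\Big).$$
Regularity gives $\zeta\to0$.

For $i>b$ the variable $A_i$, and for $i\ge b$ the variable $B_i$, is a sum of independent terms in $[0,\eta/p_{\min}]$ with bounded total mean. Their variances are thus $O(\eta)$. Chebyshev's inequality and a union bound over $O(\ln K)$ depths show that, with probability tending to one,
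$$|A_i-1|\le\zeta+\eta^{1/4}\quad(b\le i\le n),\qquad B_i\le B\quad(b\le i<n).\tag{8}$$

Let $d_i=A_i-\sum_ku_k\ge0$ be the mass truncated at depth $i$. Since $\mathbb E[A_{i+1}\mid\mathcal F_i]=A_i-d_i$, we have
$$\mathbb E\sum_{b\le i<n}d_i=1-\mathbb EA_n\le\zeta .$$

**The losses do not accumulate.** Work on the event (8). Given $\mathcal F_i$ and any one new token, independence and $\sum_lu_l^2\le\eta B$ give
$$\mathbb E\Big|A_{i+1}-\sum_lu_l\Big|\le\frac{\eta+\sqrt{\eta B}}{p_{\min}} .$$
The polynomial $\psi$ is Lipschitz on $[0,B]$, so
$$\mu_i\le\psi(A_i)+O(d_i+\sqrt\eta).$$
For large $K$, (8) also gives $\psi(A_i)\ge\psi(1)/2$.

Put $\lambda_b=1$, so that $\Gamma_i\ge\lambda_i\psi(A_i)$ for all $b\le i\le n$. The definition of $\lambda_{i+1}$ now yields
$$\lambda_{i+1}\ge\lambda_i-O(d_i+\sqrt\eta).$$
Since $\sum_id_i\to0$ in probability and $n\sqrt\eta\to0$, it follows that $\lambda_n\to1$ in probability. Consequently
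$$W_n=\lambda_nA_n\psi(A_n)\to\psi(1)\quad\text{in probability}.$$

Theorem 4.3 gives $P(\tau\ge n)\ge\psi(1)-o(1)$. Together with (7),
$$\mathbb E\tau\ge n_0+g_t(\bar R+\varepsilon)(n-n_0)-o(\ln K).$$
Letting $\varepsilon\to0$ slowly with $K$ proves the lower bound. For $t=1$ it matches Lemma 5.2. ∎

## D. Proof of Theorem 5.5

Fix $k$ and $x\in\Omega^i$ with $p(x)q(x)>0$, and condition on $X_k^i=x$. Write $\rho_j=\rho(x^{(j)}\mid x^{j-1})$. Dividing (1) by the likelihood ratio of the new prefix and iterating gives
$$w_k(i)=\frac{Z(x)}{\max\big\{K,\ \max_{j\le i}\rho_j\sum_lZ(X_l^{j-1})\big\}} .$$
Let $\xi=\max_{j<i}K^{-1}\sum_{l\ne k}Z(X_l^j)$. Then
$$\rho_j\sum_lZ(X_l^{j-1})\le Z(x^j)+\rho_jK\xi\le KM(x)(1+\xi),$$
and hence
$$w_k(i)\ge\frac{Z(x)}{KM(x)(1+\xi)} .$$

By causality, the probability that draft $k$ completes $x$, given $\mathcal F_j$, depends only on its own prefix. So conditioning on $X_k^i=x$ affects each position only through draft $k$'s token at that position. By pairwise independence, every other new token still has law $p$ given the past.

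The process $K^{-1}\sum_{l\ne k}Z(X_l^j)$ is therefore a nonnegative supermartingale that starts below one. Its maximal inequality gives $P(\xi\ge1/u)\le u$ for $u\in(0,1)$. Thus
$$\mathbb E\Big[\frac1{1+\xi}\ \Big|\ X_k^i=x\Big]\ge\int_0^1\frac u{1+u}\,du=1-\ln2 .$$
Multiplying by $P(X_k^i=x)=p(x)$ and summing over $k$ and $x$ gives
$$\mathbb EW_i\ge(1-\ln2)\sum_x\frac{q(x)}{M(x)} .$$
Theorem 4.3 completes the proof. ∎

## E. Proof of Theorem 5.6

Write $\sigma=\max\{1/C,\min\{1,2\beta\}/D\}$ and fix $\varepsilon\in(0,1)$.

**Upper bound.** Fix $x\in\Omega^i$. The proof of Lemma B.1, with whole drafts as the variables, shows that $P(Y^i=x\mid X_1,\dots,X_K)$ has degree at most $t$.

Independently replace each draft, with probability $s$, by a sample from $p$ conditioned to begin with $x$. The resulting probability $G(s)$ of $Y^i=x$ is a polynomial of degree at most $t$ with values in $[0,1]$. Markov's inequality gives
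$$G'(0)=\sum_k\big(P(Y^i=x\mid X_k^i=x)-q(x)\big)\le t^2 .$$
By a union bound over the drafts,
$$P(Y^i=x,\ \tau\ge i)\le p(x)\big(t^2+Kq(x)\big).$$
The left side is also at most $q(x)$. Summing over $x$ gives
$$P(\tau\ge i)\le\mathbb E\min\Big\{1,\ \frac{t^2}{Z(Y^i)}+Kp(Y^i)\Big\}.$$
For $\beta<1/2$, the right side tends to zero at $i=\lceil(1+\varepsilon)\sigma\ln K\rceil$. For $\beta\ge1/2$, use (4) instead. As $L=O(\ln K)$, in both cases $\mathbb E\tau\le(1+\varepsilon)\sigma\ln K+o(\ln K)$.

**Lower bound.** Drawing $Y$ independently of the drafts attains the coefficient $1/C$, by (7). The optimum is nondecreasing in $t$, so it remains to attain $2\beta/D$ for $0<\beta<1/2$.

Let $B=\sin^{-2}(\pi/2t)=\Theta(K^{2\beta})$, and define $\psi$ by (2). Put $n=\lfloor(1-\varepsilon)2\beta(\ln K)/D\rfloor$ and
$$v_k=\frac{Z(X_k^n)}K\mathbf 1\{Z(X_k^n)\le B\},\qquad A=\sum_kv_k\le B .$$
Under the i.i.d. law, define
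$$\mu=\max_x\mathbb E[\psi(A)\mid X_1^n=x],\qquad\lambda=\min\{1,1/\mu\}.$$

Select the prefix $X_k^n$ with probability $\lambda v_k\psi(A)$. These probabilities sum to at most one. Because $\psi$ has degree $t-1$, the probability of selecting a given word $x$ is the same under every law in $\mathcal N_t$. It is at most $\lambda\mu\,q(x)\le q(x)$. If nothing is selected, draw a word from the normalized remaining mass of $q$ on $\Omega^n$. In either case complete the word from $q$. This verifier is lossless throughout $\mathcal N_t$.

On i.i.d. drafts, $\mathbb EA=P_q(Z(Y^n)\le B)\to1$ and $v_k\le B/K\to0$. Hence $A\to1$ in probability, and this holds uniformly after conditioning on one draft.

Since $|\sin t\theta|\le t|\sin\theta|$, we have $\psi\le t^2/B\le\pi^2/4$ on $[0,B]$. Moreover,
$$\psi(a)\to a^{-1}\sin^2\big(\tfrac\pi2\sqrt a\big)$$
uniformly on $[1/2,2]$, and the limit equals one at $a=1$. Therefore $\mu\to1$, and a prefix is selected with probability $\lambda\,\mathbb E[A\psi(A)]\to1$. Thus $P(\tau\ge n)\to1$. Letting $\varepsilon\to0$ completes the proof. ∎
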